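# The reach of a single feud: plurality dynamics under out-group discrimination in reciprocal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a society one pair of enemies can keep from settling down. The setting is Eger's discrete model, in which agents take a weighted plurality vote after passing their enemies' opinions through a deviation function. Relations are reciprocal, weights are integers, and each agent's weights sum to at most $\Delta$. Opinions always end in a cycle of length at most two if and only if the deviation function is an involution or a constant. For every other function, one feud can unsettle agents arbitrarily far away. On trajectories without ties, the largest possible revision rate at distance $r$ is $\exp(-(2+o(1))r/\Delta)$, up to a factor polynomial in $\Delta$, where $o(1)$ refers to $\Delta\to\infty$. Unlimited reach needs no prepared initial opinions. For independent signals that give every opinion probability at least $p>0$, we construct arbitrarily large networks of bounded degree in which, with probability bounded away from zero, one feud keeps a fixed fraction of all agents revising forever.

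## 1 Introduction

Many quarrels are small. Two colleagues distrust each other, or two neighbours fall out, while everyone around them remains on good terms. Such a quarrel may well keep its two parties from making up their minds. It is less clear whether it can do the same to people who know neither of them.

In the model of Eger (2016), agents match the opinions of their in-group and the 'opposites' of the opinions of their out-group. A *deviation function* $\mathfrak D$ says what the opposite of an opinion is. For continuous opinions and $\mathfrak D(x)=-x$, Eger shows, building on Altafini (2013), that one misplaced link destroys polarization. He contrasts this with his discrete model, whose equilibria can survive a little antagonism within a group. That observation concerns equilibria. It leaves open what a little antagonism does to the *dynamics*, and how the answer depends on $\mathfrak D$.

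One strand of the literature suggests that it does very little. Under symmetric influence, synchronous threshold and plurality dynamics end in cycles of length at most two (Goles and Olivos, 1981; Poljak and Sůra, 1983). With two opinions, this includes signed networks (see Goles et al., 2023). Local versions hold on infinite graphs of slow growth (Moran, 1995; Ginosar and Holzman, 2000; Tamuz and Tessler, 2015). Closest to our question, Haslegrave and Cannings (2017) add one nonconformist to an unweighted threshold network with two opinions. They prove that everyone except the nonconformist and her neighbours still ends with period at most two.

A second strand obtains very complicated behaviour from majority rules, but gives up symmetry or synchrony throughout the network. Chistikov et al. (2020) use directed influence. Goles et al. (2016) use a block-sequential schedule and attach a clock to every simulated vertex.

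Here updating is synchronous, every relation is mutual, and all links but one are friendships. We obtain three results.

1. We determine the deviation functions for which the period-two property holds. They are the involutions and the constants. For any other function, one feud produces exponentially long cycles in suitable networks of bounded degree.
2. We determine how fast the effect of a feud must fade with distance. For trajectories without ties, the exponent is asymptotically sharp as the degree bound grows.
3. We construct networks of bounded degree in which one feud unsettles a fixed fraction of society, with probability bounded away from zero, when initial opinions are independent and random.

The upper bounds adapt the energy function of Poljak and Sůra and its geometric reweighting, as used by Ginosar and Holzman and by Tamuz and Tessler. Our main contribution is the matching constructions. Their difficulty is that mutual influence weakens as it travels: along a chain of agents who each copy their predecessor, the weights must strictly decrease. We build, out of friendships alone, a 'gear' that converts frequent weak impulses into rarer strong ones with almost no loss.

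Section 2 describes the model. Section 3 gives the classification and the decay law, and Section 4 treats random signals. Section 5 concludes with a comment on wisdom. The constructions and proofs are in the appendix.

## 2 Model

Let $S$ be a finite set of $q$ opinions, let $\mathfrak D:S\to S$, and let $\mathfrak F$ be the identity on $S$. A *reciprocal network* on the agents $[n]=\{1,\dots,n\}$ consists of integer weights $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, and relations $F_{ij}=F_{ji}\in\{\mathfrak F,\mathfrak D\}$. A link of positive weight is a *friendship* if it carries $\mathfrak F$ and a *feud* otherwise. The *degree* of agent $i$ is $\sum_jw_{ij}$. A bound on degrees thus bounds both the weights and the number of neighbours.

Given a profile $\mathbf b\in S^n$, agent $i$ assigns to opinion $s$ the *score*
$$U_i(s;\mathbf b)=\sum_jw_{ij}\,\mathbf 1[F_{ij}(b_j)=s].$$
All agents update simultaneously:
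$$b_i(t+1)=\arg\max_{s\in S}U_i(s;\mathbf b(t)).\tag{2.1}$$
Each agent breaks ties by a fixed ranking of $S$. A trajectory is *tie-free* if all maximizers in (2.1) are unique.

**Remark 2.1.** Rule (2.1) is Eger's discrete model with $W_{ij}=w_{ij}/\sum_lw_{il}$. The matrix $\mathbf W$ is itself symmetric when all degrees are equal. We do not require this, but see Remark 3.1.

Every trajectory is eventually periodic, and by its *period* we mean the length of its final cycle. Period two occurs even among friends, since two agents can swap opinions forever. We therefore count only changes beyond such alternation.

**Definition 2.1.** Agent $i$ *revises* at time $t$ if $b_i(t+1)\ne b_i(t-1)$. Her *revision rate* is
$$\nu_i=\lim_{T\to\infty}\frac1T\,\#\{1\le t\le T: b_i(t+1)\ne b_i(t-1)\}.$$
She is *restless* if $\nu_i>0$.

The period is at most two exactly when nobody is restless. If $i$ is restless, the period is at least $1/\nu_i$. We write $d_i$ for the number of links on a shortest path from $i$ to an agent who is party to a feud.

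**Example 2.1.** Let $S=\{-2,-1,0,1,2\}$. The mirror map $\mathfrak D(s)=-s$ is an *involution*, meaning that $\mathfrak D\circ\mathfrak D=\mathfrak F$. The constant map $\mathfrak D(s)=2$ describes agents who count anything an enemy says as support for one fixed position. The map $\mathfrak D(s)=-2\,\mathrm{sgn}(s)$, a discrete form of Eger's hard opposition, is of neither kind. Two isolated enemies who use it still reach period at most two, because $\mathfrak D^3=\mathfrak D$.

## 3 Restlessness and the reach of a feud

Our first result separates the first two functions of Example 2.1 from the third.

**Theorem 3.1.** The following are equivalent:

- (i) $\mathfrak D$ is an involution or a constant.
- (ii) Every trajectory on every reciprocal network has period at most two.

Moreover, there are absolute constants $\Delta$ and $\theta>0$ with the following property. If (i) fails, then for infinitely many $n$ some connected reciprocal network with $n$ agents, degrees at most $\Delta$ and exactly one feud has a tie-free trajectory of period at least $e^{\theta n}$.

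With two opinions, (i) always holds. With three or more, it can fail even for functions whose own iterates are very simple.

Whatever $\mathfrak D$ is, revisions are concentrated near the feuds.

**Theorem 3.2.** Consider a reciprocal network with degrees at most $\Delta$, where $\Delta\ge2$, whose feuds have total weight $w_{\mathrm{out}}$. Put $\mu=1$ if the trajectory is tie-free and $\mu=1/q$ otherwise. Then $\sum_i\nu_i\le2w_{\mathrm{out}}/\mu$, and for every integer $r\ge1$,
$$\sum_{i:\,d_i\ge r}\nu_i\;\le\;\frac{2w_{\mathrm{out}}}{\mu}\left(\frac{\Delta-\mu}{\Delta+\mu}\right)^{r-1}.$$

One might expect the rates to be exactly zero beyond some distance, since a chain of decreasing integer weights has fewer than $\Delta$ links. In fact the exponent in Theorem 3.2 is asymptotically attained. Let $R_\Delta(r)$ be the supremum of $\nu_i$ over all connected reciprocal networks with degrees at most $\Delta$ and exactly one feud, all tie-free trajectories, and all agents with $d_i\ge r$.

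**Theorem 3.3.** There are absolute constants $C$ and $\Delta_0$ such that the following holds. If $\mathfrak D$ is neither an involution nor a constant, then for all integers $\Delta\ge\Delta_0$ and $r\ge1$,
$$\frac1\Delta\exp\!\left(-\bigl(2+C\Delta^{-1/3}\bigr)\frac r\Delta\right)\;\le\;R_\Delta(r)\;\le\;2\Delta\exp\!\left(-\frac{2(r-1)}\Delta\right).$$

There are thus only two possibilities. Either a feud leaves nobody restless, or its worst-case effect decays over a distance of $(1+o(1))\Delta/2$ and never vanishes. To first order, this distance depends neither on $\mathfrak D$ nor on the number of opinions.

**Remark 3.1.** If $\mathfrak D$ is neither an involution nor a constant, then restlessness at arbitrary distance and exponentially long periods also occur, with bounded degrees, in each of the following classes:

- (a) networks with one feud for which $\mathbf W$ is symmetric, connected and aperiodic, as in Eger's Theorem 4.1;
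- (b) opposition bipartite networks with two feuds, that is, networks with two camps, only friendships within the camps and only feuds between them;
- (c) unweighted networks with a bounded number of feuds.

## 4 Independent signals

The trajectories of Section 3 start from chosen profiles. In social learning, initial opinions are instead signals about a true state. If all signals are correct, a feud does only bounded harm.

**Proposition 4.1.** Consider a reciprocal network with degrees at most $\Delta$ and $f$ feuds. On a tie-free trajectory that starts from a consensus, at most $2f\Delta$ agents ever leave the consensus opinion.

Any fixed amount of noise changes this. For $0<p\le1/q$, call the initial opinions *$p$-noisy* if they are independent and each agent holds each opinion with probability at least $p$. For small $p$, this allows signals that are almost always correct.

**Theorem 4.1.** Let $\mathfrak D$ be neither an involution nor a constant, and let $0<p\le1/q$. There are constants $\Delta$ and $\kappa>0$, depending only on $p$ and $q$, such that the following holds.

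- (i) There are connected reciprocal networks with arbitrarily many agents $n$, degrees at most $\Delta$ and exactly one feud in which, for all $p$-noisy initial opinions and all tie-breaking rankings,
$$\Pr[\text{at least }\kappa n\text{ agents are restless}]\ge\kappa.$$
- (ii) For every $\varepsilon>0$, the probability in (i) can be raised to $1-\varepsilon$ by allowing a number of feuds that depends only on $p$, $q$ and $\varepsilon$.

If the two enemies in (i) become friends, Theorem 3.2 shows that nobody is restless, whatever the signals. So the restlessness of all these agents depends on one link.

## 5 Concluding remarks

Whether the discrete model is robust to a little antagonism depends on what is measured. The long-run number of revisions per round is robust: it is at most proportional to the weight of the feuds, however large society is. The number of agents who never settle is robust only for involutions and constants.

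This bears on wisdom, because a restless agent holds a false opinion infinitely often, whichever opinion is true. In a perfectly informed society without ties, one feud misleads at most $2\Delta$ agents. With slightly noisy signals, it can keep a fixed fraction of society from settling on any answer. We do not claim that those agents would learn the truth without the feud, only that they would stop revising.

Our networks are designed for the purpose, and the constant $\kappa$ is very small. We have not determined what happens on lattices or random graphs. The exact exponent for fixed $\Delta$, and the sharp exponent in the presence of ties, also remain open.

## Appendix A: Constructions and proofs

Sections A.1 and A.2 develop the components, and Section A.3 proves the results. In the constructions, $\mathfrak D$ is neither an involution nor a constant. Hence $q\ge3$, and we name three of the opinions $1,2,3$. Links are friendships unless stated otherwise.

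### A.1 Cells, anchors and runs

A *cell* is an agent $i$ together with an ordered pair $(s_i^+,s_i^-)$ of distinct opinions. Her *root* is $\rho_i=e_{s_i^+}-e_{s_i^-}\in\mathbb R^S$, where the $e_s$ are the unit vectors. Her *state* is $x_i=\pm1$ when she holds $s_i^\pm$. Her *field* is $U_i(s_i^+;\mathbf b)-U_i(s_i^-;\mathbf b)$. Reversing the pair changes the signs of root, state and field.

A link of weight $w$ to an agent $j$ adds $w\langle\rho_i,e_{F_{ij}(b_j)}\rangle$ to the field, which is at most $w$ in absolute value. If $j$ is a friend and a cell, this term equals
$$\tfrac w2\langle\rho_i,\rho_j\rangle\,x_j+\text{constant},$$
and the constant is zero if $\rho_j=\pm\rho_i$.

Call two roots *adjacent* if their inner product is positive, hence $1$ or $2$. To *couple* cells with adjacent roots *with strength* $K$ is to link them with weight $2K/\langle\rho_i,\rho_j\rangle$. This adds $Kx_j$ and an integer constant to the field of $i$, and likewise for $j$.

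Any two roots are joined by a walk of at most three steps between adjacent roots. Indeed, one may change the two entries of a pair one at a time, using a third opinion if the pair must be reversed. Since a root is adjacent to itself, walks can be lengthened at will. We put
$$\rho=e_1-e_2,\qquad\rho'=e_1-e_3,\qquad\rho''=e_2-e_3,$$
so that $\rho,\rho',\rho'',-\rho$ is such a walk. A similar arrangement of three pairs of colours produces cycles in the directed coordination games of Apt, Simon and Wojtczak (2016).

An *anchor for $s$* is one of two friends who both start at $s$ and whose common link outweighs, for each of them, all other links together. Both hold $s$ forever.

**Lemma A.1.** Let a cell have links of total weight $\delta\ge1$, and let $\beta$ be an integer. By linking her to two anchors, one can add $\beta$ to her field and ensure that both of her opinions always score strictly higher than every other opinion. If $|\beta|\le\delta$ and the anchors serve no other cell, all agents involved can be given degree at most $7\delta$.

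*Proof.* Link her to anchors for $s_i^\pm$ with weights $G^\pm$, where $G^+-G^-=\beta$ and $\min(G^+,G^-)=\delta+1$. Any other opinion scores at most $\delta$. If $|\beta|\le\delta$, then $G^\pm\le2\delta+1$. Tying each anchor to her partner with weight $G^\pm+1$ gives degrees at most $4\delta+3\le7\delta$. ∎

Unless we say otherwise, every cell has private anchors that cancel the constants in her field. If her field is non-zero, her next state is its sign and there is no tie. A cell with root $\rho$ whose neighbours are all friends holding $1$ or $2$ behaves in this way without anchors.

Finally, suppose that a set of cells splits into two classes with no link inside a class. Record one class at even times and the other at odd times. The records evolve as if, from the initial profile, the classes took turns to update. We call this process a *run*. There are two runs, according to which class moves first, and every update of a cell belongs to exactly one of them. Apart from the first round, a cell's revisions are exactly her changes of state, or *flips*, in the two runs.

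### A.2 Engines and gears

We first show that a feud, although mutual, can transmit more influence in one direction than in the other.

**Lemma A.2.** There are $a,a'\in S$ with $\mathfrak Da\ne\mathfrak Da'$ and $\{\mathfrak D^2a,\mathfrak D^2a'\}\ne\{a,a'\}$.

*Proof.* Suppose not. Since $\mathfrak D$ is not constant, every $a$ has a partner $a'$ with $\mathfrak Da\ne\mathfrak Da'$, so every $a$ lies in the image of $\mathfrak D^2$. Thus $\mathfrak D$ is a bijection, and $\mathfrak D^2$ preserves every two-element set. As $q\ge3$, every singleton is an intersection of two such sets. Hence $\mathfrak D^2=\mathfrak F$, a contradiction. ∎

The next device is a twisted shift register, or Johnson counter.

**Lemma A.3 (engine).** For every integer $\Lambda\ge1$ there is a ring of cells $c_0,\dots,c_7$, with exactly one feud and degrees $O(\Lambda)$, that has the following property. The cell $c_3$ has root $\rho$ and may be given further friends of total weight at most $\Lambda$. If all eight cells start in state $-1$, then, whatever these friends do, no cell meets a tie and $c_3$ changes state exactly every eight rounds.

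*Proof.* Take $a,a'$ from Lemma A.2. Choose a walk of adjacent roots $\rho_0,\dots,\rho_7$ with
$$\rho_0=e_{\mathfrak Da'}-e_{\mathfrak Da},\qquad\rho_3=\rho,\qquad\rho_7=e_a-e_{a'}.$$
Put $w=2\Lambda+16$. Couple $c_{j-1}$ and $c_j$ with strength $w-j$ for $1\le j\le3$, and with strength $w-j-\Lambda$ for $4\le j\le7$. Join $c_7$ and $c_0$ by a feud of weight $w$.

The feud adds $-wx_7$ to the field of $c_0$. To the field of $c_7$ it adds $w\langle\rho_7,e_{\mathfrak D^2a}\rangle$ or $w\langle\rho_7,e_{\mathfrak D^2a'}\rangle$, according to the state of $c_0$. These numbers lie in $\{-w,0,w\}$, and by Lemma A.2 they differ by at most $w$. After the anchors cancel their mean, an integer, the contribution is $\alpha x_0$ with $|\alpha|\le w/2=\Lambda+8$. The coupling of $c_7$ to $c_6$ has the larger strength $\Lambda+9$.

In every field, therefore, the term from the preceding cell exceeds all others together. So $x_j(t+1)=x_{j-1}(t)$ for $1\le j\le7$, and $x_0(t+1)=-x_7(t)$. The claim follows. ∎

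The gear moves a boundary around a ring, one notch for each flip of its input. Boundaries that advance under an alternating drive also appear in the mechanical counters of Kwakernaak and van Hecke (2023) and Paulsen (2024), where the drive is imposed from outside. Here the driver is an agent who feels the whole ring in return, and these reactions must nearly cancel.

**Definition A.1 (gear).** Let $k\ge k'\ge1$ be odd, and let $J,J'$ be positive integers with
$$k(J-4)\ge k'J'.\tag{A.1}$$
The gear $\Gamma(k,k',J,J')$ has a ring of $4k$ cells $c_j$. The cells $c_{4m},\dots,c_{4m+3}$ have the roots
$$(-1)^m\rho,\quad(-1)^m\rho,\quad(-1)^m\rho',\quad(-1)^m\rho''.$$
We use all integers as indices. Since $k$ is odd, $c_{j+4k}$ is the agent $c_j$ with her pair reversed, and $x_{j+4k}=-x_j$. Consecutive roots are adjacent. The cells $c_{4m}$ are called *teeth*.

An *input cell* with root $\rho$ is linked with weight $J$ to each of the $k$ teeth, and with weight $J+1$ to an outside cell with root $\rho$, the *driver*. An *output agent* is linked with weight $J'$ to $c_{4m+1}$ for $0\le m<k'$.

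Cells $c_{j-1}$ and $c_j$ are coupled with strength $K_j=K_{j+4k}$. For $0\le j<4k$, the drops $g_j=K_j-K_{j+1}$ satisfy
$$g_{4m}=1-J,\qquad g_{4m+1}=J'+1\ \text{ if }m<k',\qquad g_j\ge1\ \text{ otherwise}.$$
By (A.1), such integers can be chosen with sum zero. We normalize by $\min_jK_j=\max(J,J')$, so that $K_j\le\max(J,J')+kJ$.

The gear is bipartite. One class consists of the input cell and the $c_j$ with odd $j$.

**Lemma A.4.** Start the ring cells $c_0,\dots,c_{4k-1}$ and the input cell in state $-1$. In each run, whatever states the driver takes and whatever opinions the output agent holds, the following statements are true.

- (a) The ring and the input cell meet no tie, and the input cell copies the driver. The sum $\Sigma=\sum_{m=0}^{k'-1}(-1)^mx_{4m+1}$ starts at $-1$ and is always $\pm1$.
- (b) If the input cell flips infinitely often, so does $c_1$.
- (c) Suppose the input cell flips at times $\tau_0<\tau_1<\cdots$ that are at least four rounds apart. Then $\Sigma$ changes sign exactly at the times $\tau_m+2$ with $(m\bmod k)<k'$.

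*Proof.* Say that the ring has its *front at $P$* if $x_j=-1$ for $P\le j<P+4k$, and hence $x_j=+1$ for $P-4k\le j<P$. Initially the front is at $0$. We show that each turn leaves the front in place or advances it by one.

A ring cell other than $c_{P-1}$ and $c_P$ agrees with both of her ring neighbours. She keeps her state, because $K_j+K_{j+1}>\max(J,J')$.

For $j\in\{P-1,P\}$, the ring contributes $g_j$ to the field of $c_j$. If $c_j$ is not a tooth, her field is therefore at least $1$. If $j=4m$ and the input cell has state $\xi$, the field is
$$1-J+(-1)^mJ\xi\in\{1,\;1-2J\}.$$
So, on her turn, $c_P$ flips unless she is a tooth $c_{4m}$ and $\xi\ne(-1)^m$.

The cell $c_{P-1}$ could flip back only if she is a tooth. In that case she flipped in the turn just completed. The next turn belongs to $c_P$, who is not a tooth and flips. The front has thus moved on before the tooth is updated again. This proves the claim about the front.

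It follows that $x_0,\dots,x_{4k-1}$ always has at most one sign change. An alternating sum of an odd number of signs with at most one sign change equals $\pm1$. Hence $\Sigma=\pm1$, and the teeth together contribute $J\sum_{m=0}^{k-1}(-1)^mx_{4m}=\pm J$ to the field of the input cell. The driver's weight $J+1$ prevails, which proves (a).

The front waits only at teeth, and only until the input has the required sign. This proves (b).

For (c), the input takes the value $(-1)^m$ at time $\tau_m$. By induction, $c_{4m},\dots,c_{4m+3}$ flip at times $\tau_m+1,\dots,\tau_m+4$, so the front reaches the next tooth by time $\tau_{m+1}$. Finally, $\Sigma$ changes sign exactly when one of its terms does. ∎

### A.3 Proofs of main results

**Proof of Theorem 3.2.** In the tie-free case put $\pi_i=0$. Otherwise let $\pi_i:S\to\{0,1/q,\dots,(q-1)/q\}$ be the bijection that encodes $i$'s ranking, with larger values for preferred opinions. In both cases, the opinion chosen by $i$ beats every other by at least $\mu$ in $U_i+\pi_i$.

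Let $\lambda=(\Delta+\mu)/(\Delta-\mu)$, and put
$$z_{ij}=\lambda^{\min(d_i,d_j,r-1)},\qquad z_i=\begin{cases}\tfrac12(\lambda^{d_i-1}+\lambda^{d_i})&\text{if }d_i<r,\\ \lambda^{r-1}&\text{if }d_i\ge r.\end{cases}$$
Consider a link $ij$. If $d_i\ge r$, then $z_{ij}=z_i$. If $d_i<r$, then $z_{ij}\in\{\lambda^{d_i-1},\lambda^{d_i}\}$, so $|z_{ij}-z_i|=z_i\mu/\Delta$. Define
$$V_i(s;\mathbf b)=\sum_jz_{ij}w_{ij}\mathbf 1[F_{ij}(b_j)=s]+z_i\pi_i(s).$$
Each link supports only one opinion. Hence, if $i$ revises at time $t$,
$$V_i(b_i(t+1);\mathbf b(t))-V_i(b_i(t-1);\mathbf b(t))\ge\begin{cases}z_i\mu-\Delta\cdot z_i\mu/\Delta=0&\text{if }d_i<r,\\ \mu\lambda^{r-1}&\text{if }d_i\ge r.\end{cases}\tag{A.2}$$
If she does not revise, the difference is zero. Now let
$$\Phi(\mathbf b',\mathbf b)=\sum_iV_i(b_i';\mathbf b)+\sum_iz_i\pi_i(b_i).$$
The terms from friendships and rankings are symmetric in $(\mathbf b',\mathbf b)$. A feud $ij$ has $z_{ij}=1$ and contributes a number in $[0,2w_{ij}]$. Therefore
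$$|\Phi(\mathbf b',\mathbf b)-\Phi(\mathbf b,\mathbf b')|\le2w_{\mathrm{out}}.\tag{A.3}$$
Let $N_t$ count the agents with $d_i\ge r$ who revise at time $t$. Summing (A.2) and using (A.3),
$$\Phi(\mathbf b(t+1),\mathbf b(t))-\Phi(\mathbf b(t),\mathbf b(t-1))\ge\mu\lambda^{r-1}N_t-2w_{\mathrm{out}}.$$
Since $\Phi$ is bounded, averaging over $t$ gives the displayed bound of the theorem. Taking all $z_{ij}$ and $z_i$ equal to $1$ gives the bound on $\sum_i\nu_i$. ∎

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.2, because $w_{\mathrm{out}}\le\Delta$ and $(\Delta-1)/(\Delta+1)\le e^{-2/\Delta}$.

For the lower bound, we alternate long paths, whose weights fall slowly from about $\Delta/2$, with gears that restore the weight. Each gear is replaced by many parallel copies to keep degrees small. Let $\Delta$ be large, let $k$ be an odd integer with $|k-\Delta^{1/3}|\le1$, and put
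$$M=21k,\qquad J'=\Bigl\lfloor\frac\Delta{2M}\Bigr\rfloor,\qquad J_0=\Bigl\lceil\frac{J'}k\Bigr\rceil+4,\qquad J=\Bigl\lceil\frac{(k-2)J'}k\Bigr\rceil+4.$$
Then $J_0,J\le J'$. Put also $E=M(J'-1)$ and $L=E-M(J+1)-1$. Since $J'-J\ge2J'/k-5$ and $MJ'\ge\Delta/2-M$,
$$L\ge\Delta/k-9M=\Delta/k-189k>0.\tag{A.4}$$

*The network.* It consists of an engine followed by $h$ sections. A section has $M$ identical gears with a common driver, followed by a path of cells $y_0,\dots,y_L$ with root $\rho$. Each of the $M$ output agents is a cell with root $\rho$, linked to $y_0$ with weight $J'-1$. The link $y_{l-1}y_l$ has weight $E-l$. Output agents and path cells have no anchors.

The first section uses the gears $\Gamma(k,1,J_0,J')$. Their driver is the cell $c_3$ of an engine with $\Lambda=M(J_0+1)$. Every later section uses $\Gamma(k,k-2,J,J')$, driven by the cell $y_L$ of the preceding section. Condition (A.1) holds in both cases. All cells start in state $-1$, and the graph on the cells is bipartite.

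*Degrees.* Path cells have degree less than $2E\le\Delta$. A cell in a gear has non-anchor weight at most $4(k+1)J'+J'\le6kJ'$. By Lemma A.1, she and her anchors have degree at most $42kJ'\le\Delta$. Degrees in the engine are $O(\Lambda)=O(\Delta^{2/3})$.

*Dynamics.* An output agent has field $J'\Sigma\pm(J'-1)$, so she copies $\Sigma$. The $M$ gears of a section behave identically. They act on $y_0$ with total weight $E$, against the weight $E-1$ of $y_1$, so $y_0$ copies them. Each later $y_l$ copies her predecessor. This includes $y_L$, since $E-L>M(J+1)$. No tie occurs.

In each run, the engine flips every eight rounds. By Lemma A.4(c), each section passes on a subsequence of its driver's flips with a fixed delay, so flips remain at least eight rounds apart. The first section passes on a fraction $1/k$ of them, and each later section a fraction $1-2/k$. The last cell of section $h$ thus has revision rate
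$$\nu=\frac1{4k}\Bigl(1-\frac2k\Bigr)^{h-1}.\tag{A.5}$$
Anchors are private, so every route from the feud to this cell traverses all $h$ paths. Her distance from the feud is at least $hL$.

Take $h=\lceil r/L\rceil$, so that $h-1\le r/L$. By (A.4),
$$\frac{-\ln(1-2/k)}L\le\frac2\Delta\cdot\frac1{(1-2/k)(1-189k^2/\Delta)}=\frac{2+O(\Delta^{-1/3})}\Delta.$$
Since $4k\le\Delta$, the lower bound follows. None of the constants depends on $S$ or $\mathfrak D$. ∎

**Proof of Theorem 3.1.** Assume (i), and use $\Phi$ from the proof of Theorem 3.2 with all $z_{ij}=z_i=1$. If $\mathfrak D$ is an involution, then $b_i'=\mathfrak Db_j$ is equivalent to $b_j=\mathfrak Db_i'$, so $\Phi$ is symmetric. If $\mathfrak D$ is constant with value $s$, add $w_{ij}(\mathbf 1[b_i=s]+\mathbf 1[b_j=s])$ to $\Phi(\mathbf b',\mathbf b)$ for each feud $ij$. This makes $\Phi$ symmetric and does not affect differences in its first argument. In both cases the right side of (A.3) becomes zero. Hence all $\nu_i$ vanish, which is (ii).

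If (i) fails, use the network of the preceding proof with $\Delta=\Delta_0$. It has $n=O(h)$ agents, and its period is at least $1/\nu$. By (A.5), this is exponential in $n$. ∎

**Proof of Remark 3.1.** We modify the same network.

(a) Multiply all weights by four and put $\Delta'=4\Delta+4$. Raise the two anchor weights of each cell by the same even amount until her degree is $\Delta'$, adding anchors where there were none. Split each anchor link, of even weight $G<\Delta'$, equally between the anchor and her partner. Tie these two with weight $\Delta'-G/2>G/2$. The cells behave as before, all degrees equal $\Delta'$, and the network contains triangles.

(b) Extend the engine by cells $c_8,\dots,c_{15}$ whose roots walk from $-\rho_0$ to $\rho_7$, with the same coupling strengths as $c_0,\dots,c_7$. Replace its feud by the feuds $c_7c_8$ and $c_{15}c_0$, both of weight $w$. As in Lemma A.3, this is a twisted shift register, now of length 16. The new cells and their anchor pairs form one camp, and all other agents form the second.

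(c) Replace each agent by $\Delta$ copies, and each link of weight $w$ by a $w$-regular bipartite graph of unit links of the same kind. Every copy follows the trajectory of her original and is no closer to a feud. ∎

**Proof of Proposition 4.1.** We use the standard perimeter argument of bootstrap percolation. Let $X$ initially consist of the at most $2f$ parties to feuds. The links leaving $X$ weigh at most $2f(\Delta-1)$. Add the other agents who ever leave the consensus to $X$ one at a time, in the order in which they first do so.

When such an agent first leaves, her new opinion is supported only by members of the current $X$, while all her neighbours outside $X$ support the consensus. There is no tie, so she has strictly more weight inside $X$ than outside. Adding her lowers the weight leaving $X$ by at least one. Thus $|X|\le2f+2f(\Delta-1)$. ∎

**Proof of Theorem 4.1.** Put $\gamma=p^{3q+1}$ and fix an integer $B>6/\gamma$. We build a module that listens to $B$ others and passes on their restlessness with probability at least $\gamma$. It is essential that $\gamma$ does not depend on $B$ or on the size of the module.

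*Step 1: the module.* Each module has one agent, its *speaker*, to whom later modules are linked. An ordinary module has $B$ *parent* modules, not necessarily distinct. It also has $B$ *coins*. A coin is an agent tied with weight $\omega+1$ to a partner who has no other link. The even integer $\omega$ is chosen below.

Each parent's speaker and each coin is linked with weight $\omega$ to a separate *reader*. This is a cell with root $\rho$ whose anchors leave the constant $-\omega/2$ in her field. If her other couplings total less than $\omega/2$, her next state is $+1$ exactly when the agent she reads holds opinion $1$. A coin and her partner swap opinions in every round, so at even times the coin holds her own initial opinion.

Let $\eta\in\mathbb F_2^B$ indicate which coins start at opinion $1$. Let $\zeta(t)\in\mathbb F_2^B$ indicate which parents' speakers hold opinion $1$ at time $t$. The readers form layer $0$ of a circuit of cells that computes the inner product modulo two of their two groups of bits. Its gates are as follows.

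- A *copy* is a cell coupled to one predecessor.
- An AND or OR gate has root $\rho$. She is coupled with strength $K$ to two predecessors with root $\rho$, and has the constant $-K$ or $+K$, respectively, in her field.
- A negation consists of three successive copies with roots $\rho',\rho'',-\rho$. Reversing the pair of the last one gives a cell with root $\rho$ in the opposite state.

Insert copies so that all predecessors lie in the preceding layer, the depth $T$ is odd, and layer $T$ is a single cell with root $\rho$. She will drive a gear through a link of weight $6$.

Choose the coupling strengths backwards from layer $T$, so that the strength into each layer exceeds the total coupling of any of its cells to what follows. Then later layers never affect earlier ones. This is the usual way of placing a circuit in a symmetric network (cf. Goles et al., 2016). Choose $\omega$ last, large enough for the readers.

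Put $J'=2B\omega+1$. The last cell of the circuit drives the gear $\Gamma(J',1,5,J')$, which satisfies (A.1). Its output agent is the module's speaker. She has no anchors and will be read by at most $2B$ readers. Since $J'>2B\omega$, she copies her one neighbour inside the module under all circumstances.

A *source module* consists instead of an engine with $\Lambda=J'$ and a speaker linked to $c_3$ with weight $J'$.

*Step 2: starting a module.* Within each module, let all cells share one anchor $A_s$, with partner $A_s'$, for each $s\in S$. For each $s$, fix an opinion $s^*\ne s$ and add an agent $Q_s$. Let $H$ exceed the degree that any cell has so far.

If a cell's state $-1$ is the opinion $s$, link her with weight $H$ to $Q_s$, and with additional weight $H$ to every $A_u$ with $u\ne s^*$. Then tie $Q_s$ to $A_{s^*}$ by a link that outweighs all other links of $Q_s$. Finally, tie $A_s$ to $A_s'$ by a link that outweighs all other links of $A_s$.

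Call the module *sound* if $A_s$, $A_s'$ and $Q_s$ start at $s$ for every $s$. This has probability at least $p^{3q}$. In a sound module, at time $0$, the new links give each cell a score of $2H$ for her intended opinion and at most $H$ for any other. All cells are therefore in state $-1$ at time $1$. From then on $Q_s$ holds $s^*$, so the new links add exactly $H$ to every score. The module thus works as designed from time $1$.

The sizes and degrees of the modules are bounded in terms of $p$ and $q$.

*Step 3: transmission.* Call a module *active* if its speaker holds opinion $1$ at infinitely many even times, and another opinion at infinitely many even times. Its speaker is then restless. A sound source is active by Lemma A.3.

Fix the trajectories of the parents' speakers of an ordinary module, and suppose some parent is active. Then $\zeta(t)$ takes two distinct values $\zeta',\zeta''$ infinitely often at even times. We use the familiar random parity test. Conditioning on all coins but one at which $\zeta'$ and $\zeta''$ differ gives
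$$\Pr[\eta\cdot\zeta'\ne\eta\cdot\zeta'']\ge p.$$
This event is independent of soundness, so both hold with probability at least $\gamma$.

Suppose they do. For even $t\ge2$, the gear's input cell represents $\eta\cdot\zeta(t)$ at the odd time $t+T+2$. She therefore flips infinitely often in the run in which her class moves at odd times. By Lemma A.4(b), so does $c_1$, who belongs to the same class. The speaker copies $c_1$ one round later, so the module is active.

*Step 4: wiring.* Arrange modules in levels $0,\dots,h$, with $2^\ell$ modules at level $\ell$ and a source at level $0$. Between consecutive levels of sizes $N$ and $2N$, assign parents by $B$ two-to-one maps from the larger level onto the smaller. Each speaker is then read at most $2B$ times, and the network is connected.

We choose the maps so that every set $X$ of at least $\gamma N/4$ modules in the smaller level has more than $N$ children. Such maps exist by the standard counting argument for expanders (cf. Pinsker, 1973). Indeed, choose them independently and uniformly. The probability that all $B$ preimages of $X$ lie in a given set of $N$ modules is at most $2^{-2B|X|}\le2^{-B\gamma N/2}$. There are at most $2^{3N}$ choices of the two sets, and $B\gamma/2>3$.

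*Step 5: propagation.* Speakers ignore their readers, whether or not their modules are sound. The trajectories in levels $0,\dots,\ell$ therefore depend only on the initial opinions in those levels. Condition on these opinions, and suppose that at least $\gamma N/4$ of the $N=2^\ell$ modules at level $\ell$ are active.

More than $N$ modules at the next level then have an active parent. By Step 3, they are active independently, each with probability at least $\gamma$. Chernoff's bound states that a binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. So at least $\gamma(2N)/4$ of these modules are active with probability at least $1-e^{-\gamma N/8}$.

Consequently, with probability at least
$$\gamma\prod_{\ell\ge0}\bigl(1-e^{-\gamma2^\ell/8}\bigr)>0,$$
at least $\gamma2^h/4$ speakers are restless. Since $n=O(2^h)$, this proves (i).

For (ii), begin at level $\ell_0$ and make all $2^{\ell_0}$ of its modules sources. Join their agents $A_1'$ in a path of links of weight one. These links make the network connected and change no trajectory, because each $A_1'$ still copies $A_1$. The failure probability is at most
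$$e^{-\gamma2^{\ell_0}/8}+\sum_{\ell\ge\ell_0}e^{-\gamma2^\ell/8},$$
which is below $\varepsilon$ for large $\ell_0$. ∎

## References

Altafini, C. (2013). Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control* 58, 935–946.

Apt, K. R., S. Simon and D. Wojtczak (2016). Coordination games on directed graphs. arXiv:1606.07517.

Chistikov, D., G. Lisowski, M. Paterson and P. Turrini (2020). Convergence of opinion diffusion is PSPACE-complete. *Proceedings of AAAI*. arXiv:1912.09864.

Eger, S. (2016). Opinion dynamics and wisdom under out-group discrimination. *Mathematical Social Sciences* 80. arXiv:1306.3134.

Ginosar, Y. and R. Holzman (2000). The majority action on infinite graphs: strings and puppets. *Discrete Mathematics* 215.

Goles, E., P. Montealegre, M. Ríos-Wilson and S. Sené (2023). Dynamical stability of threshold networks over undirected signed graphs. arXiv:2309.01854.

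Goles, E., P. Montealegre, V. Salo and I. Törmä (2016). PSPACE-completeness of majority automata networks. *Theoretical Computer Science* 609. arXiv:1501.03992.

Goles, E. and J. Olivos (1981). Comportement périodique des fonctions à seuil binaires et applications. *Discrete Applied Mathematics* 3, 93–105.

Haslegrave, J. and C. Cannings (2017). Majority dynamics with one nonconformist. *Discrete Applied Mathematics* 219. arXiv:1606.05496.

Kwakernaak, L. J. and M. van Hecke (2023). Counting and sequential information processing in mechanical metamaterials. *Physical Review Letters* 130. arXiv:2302.06947.

Moran, G. (1995). On the period-two-property of the majority operator in infinite graphs. *Transactions of the American Mathematical Society* 347, 1649–1667.

Paulsen, J. D. (2024). Mechanical hysterons with tunable interactions of general sign. arXiv:2409.07726.

Pinsker, M. S. (1973). On the complexity of a concentrator. *Proceedings of the 7th International Teletraffic Congress*.

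Poljak, S. and M. Sůra (1983). On periodical behaviour in societies with symmetric influences. *Combinatorica* 3, 119–121.

Tamuz, O. and R. J. Tessler (2015). Majority dynamics and the retention of information. *Israel Journal of Mathematics* 206, 483–507.
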